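\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mT}{\mathcal{T}}

\begin{document}
\title{\bf\Large Removing Accepted Hypotheses from a Sequential Step-Down Test: A Square Law for Normal Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rejection principle of Bartroff and Song lets a sequential multiple testing procedure lower its critical values after a rejection, but gives no credit for an acceptance. We study how much credit can be given for one-sided tests on jointly normal streams with known variances and a binding acceptance boundary. We first bound the familywise error rate (FWER) of procedures whose critical values depend on the number $m$ of hypotheses still active. For sequential probability ratio tests with a fixed acceptance threshold, no more stringent than the rejection thresholds, we then prove a lower bound. Together these identify, up to constant factors, the worst FWER over all numbers of streams and all nonnegative correlations. It follows that Holm's likelihood ratio threshold $m/\alpha$ must essentially be squared. With thresholds $Km^2\log^q(em)$ and $0\le q\le4$, the FWER tends to one as the number of independent streams grows. If $q>4$ and $K$ is large, it is controlled for any number of nonnegatively correlated streams, and if $q>6$, for all correlations. Examples show that crediting acceptances can shorten the time to a rejection by an arbitrarily large factor, and that joint normality cannot be dropped.
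\end{abstract}

\section{Introduction and background}\label{sec:intro}

In a sequential screening study most streams may be abandoned long before the study ends. If a thousand treatments are started and two remain, it is natural to ask whether the multiplicity correction should be for a thousand or for two. The rejection principle of Bartroff and Song (2016) gives the first answer. It describes a procedure by the set $\rho(\mR,\mA,n)$ of hypotheses rejected at sample size $n$ when $\mR$ and $\mA$ have already been rejected and accepted. With $\mF$ the set of false hypotheses, the familywise error rate (FWER) is at most $\alpha$ provided that
\begin{align}
&\rho(\mR,\mA,n)\subseteq\rho(\mR',\varnothing,n)\cup\mR'\quad\text{whenever }\mR\subseteq\mR',\label{mono}\\
&P_\theta\big(\rho(\mF,\varnothing,n)\subseteq\mF\text{ for all }n\big)\ge1-\alpha.\label{single}
\end{align}
Because of the empty set in \eqref{mono}, an acceptance never makes a rejection easier. With $k$ hypotheses, the resulting step-down procedure compares likelihood ratios with $(k-|\mR|)/\alpha$, however large $\mA$ is.

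This paper asks what it costs to replace $k-|\mR|$ by the number $m=k-|\mR|-|\mA|$ of active hypotheses. Let the streams be jointly normal, and let a hypothesis be accepted when its log-likelihood ratio falls to $-a$ and rejected when it reaches $b_m$, where $0<a\le b_1\le b_2\le\cdots$. Our main result, Theorem~\ref{thm:series}, is that the supremum of the FWER over all $k$, all means and all nonnegative correlations is of the exact order
\[
\min\Big\{1,\ \sum_{m\ge1}(2+b_m)e^{-(a+b_m)/2}\Big\}.
\]
The constants depend only on the alternative used in the likelihood ratio. For arbitrary correlations the upper bound holds with one more factor $2+b_m$ in each term. Thus one may correct for the survivors alone, whatever the initial number of streams, but $e^{b_m}$ must then grow like $m^2$, up to logarithms, instead of like $m$.

Section~\ref{sec:principle} gives a condition for FWER control that credits acceptances and applies to general group sequential boundaries. Section~\ref{sec:sprt} applies it to sequential probability ratio tests and proves the matching lower bound. Section~\ref{sec:ex} contains two examples. The first shows an unbounded gain over all procedures that satisfy \eqref{mono}--\eqref{single} and test each hypothesis on its own stream. The second shows that, under the unrestricted dependence allowed by Bartroff and Song, acceptances can lower the $b_m$ by at most a constant below $\log(k/\alpha)$. Section~\ref{sec:disc} lists what remains open.

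Conditions \eqref{mono}--\eqref{single} extend the fixed sample size principle of Goeman and Solari (2010), and they cover the sequential versions of Holm's (1979) procedure due to Bartroff and Lai (2010) and Bartroff and Song (2014). For optimality theory with a fixed number of independent streams, see Song and Fellouris (2017) and Liu and Song (2026). In multi-arm trials, Koenig et al.\ (2008) recover the conditional error of dropped arms, and Proschan and Dodd (2014) use poor results in some arms to relax the criterion for the others. Closest to our question is the conditionalized Bonferroni procedure of Zhao, Small and Su (2019) and Ellis, Pecanka and Goeman (2020), which discards large $p$-values, rescales the rest and corrects only for those. These authors prove validity under independence and in some dependent cases, and Ellis et al.\ show that negative dependence can destroy it. There the screening is done once and the correction is linear in the number retained. Here it is repeated at every look, which produces the square. Our proof uses regression on one normal coordinate, as in Benjamini and Yekutieli (2001). Charging false rejections to outcomes in the opposite tail is in the spirit of Barber and Cand\`es (2015).

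\section{A rejection principle that credits acceptances}\label{sec:principle}

Except in Section~\ref{sec:nonnormal}, the vectors $(X_n^{(1)},\ldots,X_n^{(k)})$, $n\ge1$, are i.i.d.\ $N(\theta,\Sigma)$, where $\Sigma=(\sigma_{ij})$ is an unknown, possibly singular, correlation matrix. The hypotheses are $H^{(j)}:\theta^{(j)}\le0$, and $\mT$ is the set of indices of the true ones. Put $S_n^{(j)}=X_1^{(j)}+\cdots+X_n^{(j)}$. Streams are regarded as defined for all $n$, whether or not they are still sampled. We omit the superscript for a single stream, and then $P_t$ denotes its law when its mean is $t$.

Let $\mN$ be a set of positive integers, called looks. For $n\in\mN$ fix boundaries
\[
-\infty<A_n<B_n(1)\le B_n(2)\le\cdots\le\infty.
\]
Let $M_n$ be the number of hypotheses that are active, that is, undecided, just before look $n$. An \emph{active-count procedure} does the following at look $n$.
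\begin{enumerate}
\item It accepts an active $H^{(j)}$ if and only if $S_n^{(j)}\le A_n$.
\item It rejects an active $H^{(j)}$ only if $S_n^{(j)}\ge B_n(M_n)$.
\end{enumerate}
If there is a last look, the hypotheses still active after it are accepted. For example, if $998$ of $1000$ hypotheses are accepted at the first look and none is rejected, the other two are next compared with $B_n(2)$.

Our condition bounds the odds of rejection to acceptance in one stream. For $s\ge0$ let $\zeta_s=\inf\{n\in\mN:S_n\le A_n+s\}$, write $\zeta=\zeta_0$, and put
\[
D_n=\{\zeta=n\}\ \text{ if }s=0,\qquad D_n=\{\zeta_s=n,\ S_n>A_n\}\ \text{ if }s>0.
\]
The margin $s$ is needed only for negative correlations.

\begin{theorem}\label{thm:odds}
Let $w_1\ge w_2\ge\cdots$ tend to $0$, and suppose that an active-count procedure satisfies
\begin{equation}\label{odds}
P_0\big(\zeta\ge n,\ S_n\ge B_n(m)\big)\le w_mP_0(D_n)\quad\text{for all }n\in\mN,\ m\ge1.
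\end{equation}
\begin{enumerate}[(a)]
\item If $s=0$ and all $\sigma_{ij}\ge0$, then $\FWER\le w_1+\cdots+w_k$ for all $\theta$.
\item If $s>0$ and $s\le B_n(m)-A_n\le sh_m$ for all $n,m$, where $h_m$ is a finite nondecreasing sequence, then for all $k$, $\theta$ and $\Sigma$,
\[
\FWER\le2\sum_{m\ge1}m(1+h_{m+1})(w_m-w_{m+1}).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In case (a) put $h_m=1$. In both cases $S_n\le B_n(1)$ on $D_n$. For $t\le0$ the likelihood ratio $\exp(tS_n-nt^2/2)$ is nonincreasing in $S_n$, so \eqref{odds} also holds under $P_t$.

Let $V_n=\#\{i\in\mT:\zeta^{(i)}\ge n\}$ and $\mu_n(z)=\#\{m:B_n(m)\le z\}$. The latter is finite, since \eqref{odds} and $w_m\to0$ force $B_n(m)\to\infty$. At the first look $n$ at which a true hypothesis is rejected we have $M_n\ge V_n$. Hence a familywise error implies one of the events
\[
E_{j,n}=\{\zeta^{(j)}\ge n,\ V_n\le\mu_n(S_n^{(j)})\},\qquad j\in\mT,\ n\in\mN.
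\]
Define the \emph{rank} $r_j$ of $j\in\mT$ as the least $m\ge1$ such that
\begin{equation}\label{rank}
\#\{i\in\mT:\ \zeta_s^{(i)}\ge\zeta_s^{(j)},\ \sigma_{ij}\ge-1/h_{m+1}\}\le m.
\end{equation}
We will show that
\begin{equation}\label{charge}
P(E_{j,n})\le E\big[w_{r_j};\,D_n^{(j)}\big],
\end{equation}
and then count the streams of small rank.

\emph{Step 1: a coupling.} Fix $n$. Consider a Brownian bridge from $y$ at time $0$ to $z$ at time $n$, observed at the looks $l<n$ and conditioned to exceed $f_l$ at each of them. This is a Markov chain. Given the current value $u$, the density of the next value $v$ is proportional to a function of $(u,v,f,z)$. That function is obtained by multiplying normal transition densities and indicators $1\{v_l>f_l\}$, and integrating out the later values. Each factor $F$ satisfies $F(p)F(p')\le F(p\wedge p')F(p\vee p')$. This property is preserved by products and by integrating out variables (Karlin and Rinott, 1980). So the law of $v$ is nondecreasing in $(u,f,z)$ in the likelihood ratio order, and hence stochastically.

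Generate all these chains by the quantile transform from one sequence of independent uniform variables, and call the path $\Gamma(y,f,z)$. It is nondecreasing in $(y,f,z)$, and $\Gamma(y+t,f+t,z+t)=\Gamma(y,f,z)+t$. Therefore, for $z'\le z$, the paths $Y=\Gamma(0,A,z)$ and $Y'=\Gamma(0,A+s,z')$ satisfy
\begin{equation}\label{sandwich}
-s\le Y_l-Y_l'\le z-z'\quad\text{at every look }l<n.
\end{equation}

\emph{Step 2: proof of \eqref{charge}.} Fix $j\in\mT$. We may assume $B_n(1)<\infty$. Let $G=\{\zeta^{(j)}\ge n,\ S_n^{(j)}\ge B_n(1)\}$, which contains $E_{j,n}$. The residuals $\xi_l^{(i)}=S_l^{(i)}-\sigma_{ij}S_l^{(j)}$ are independent of stream $j$. Draw the following independently: the residuals, the uniform variables, $z$ from the law of $S_n^{(j)}$ given $G$, and $z'$ from its law given $D_n^{(j)}$. Then $z'\le z$. Form $Y$ and $Y'$ as above, with $Y_n=z$ and $Y_n'=z'$.

At the looks up to $n$, the first configuration $(\xi^{(i)}+\sigma_{ij}Y)_i$ has the law of the data given $G$. The second configuration $(\xi^{(i)}+\sigma_{ij}Y')_i$ has the law of the data given $D_n^{(j)}$. It determines the rank $r'$ of $j$, and it is independent of $z$.

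Put $\mu=\mu_n(z)$ and suppose that $V_n\le\mu$ in the first configuration. Take any $i\in\mT$ with $\sigma_{ij}\ge-1/h_{\mu+1}$ that has $\zeta_s^{(i)}\ge n$ in the second. We claim that $\sigma_{ij}(Y_l-Y_l')\ge-s$ at all looks $l<n$. For $\sigma_{ij}\ge0$ this follows from the left side of \eqref{sandwich}. For $\sigma_{ij}<0$ we are in case (b), and it follows from the right side, because
\[
z-z'<B_n(\mu+1)-A_n\le sh_{\mu+1}.
\]
Thus $\zeta^{(i)}\ge n$ in the first configuration. There are therefore at most $\mu$ such $i$. So $r'\le\mu$, which means $z\ge B_n(r')$. By the independence of $z$ and $r'$, and by \eqref{odds},
\[
P(E_{j,n})\le P(G)\,P\big(z\ge B_n(r')\big)\le P(D_n^{(j)})\,Ew_{r'}.
\]
This is \eqref{charge}.

\emph{Step 3: counting.} Let $J_m=\{j\in\mT:r_j\le m\}$. For each $j$ the events $D_n^{(j)}$ are disjoint, so
\[
\FWER\le E\sum_{j\in\mT}w_{r_j}=\sum_{m\ge1}(w_m-w_{m+1})E|J_m|.
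\]
In case (a) the restriction on $\sigma_{ij}$ in \eqref{rank} is void. Taking the member of $J_m$ with the smallest $\zeta^{(j)}$ shows that $|J_m|\le\min(m,k)$, which proves (a).

In case (b) put $h=h_{m+1}$ and $p=|J_m|$, and list $J_m$ in nonincreasing order of $\zeta_s^{(j)}$. By \eqref{rank}, each member has correlation less than $-1/h$ with all but at most $m-1$ of its predecessors. Since $\Sigma$ is positive semidefinite,
\[
0\le\sum_{i,j\in J_m}\sigma_{ij}\le p+2p(m-1)\Big(1+\frac1h\Big)-\frac{p(p-1)}h.
\]
Hence $p\le(2m-1)(1+h)$, which proves (b).
\end{proof}

For a given $k$, part (a) needs \eqref{odds} only for $m\le k$, since one can set $B_n(m)=\infty$ and $w_m=0$ for $m>k$. It covers comparisons of several treatments with a common control.

The bound $W=w_1+\cdots+w_k$ in (a) cannot be replaced by anything less than $W/(1+W)$, even when $\theta=0$ and $\Sigma=I$. To see this, take looks $L,L^2,\ldots,L^\ell$, a small $p>0$, and
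\[
A_n=\sqrt n\,\Phi^{-1}(p),\qquad B_n(m)=\sqrt n\,\Phi^{-1}\big(1-p(1-p)w_m\big),\quad m\le k,
\]
rejecting whenever permitted. As $L\to\infty$ the standardized sums at different looks become independent, so \eqref{odds} holds for large $L$. Next let $\ell\to\infty$, and then $p\to0$. In the limit, decisions occur one at a time, and the one made with $m$ hypotheses active is a rejection with probability $w_m/(1+w_m)$. So the FWER tends to $1-\prod_{m\le k}(1+w_m)^{-1}\ge W/(1+W)$.

\section{Application to sequential probability ratio tests}\label{sec:sprt}

\subsection{The procedures}

Fix an alternative $\delta>0$ and numbers $0<a\le b_1\le b_2\le\cdots<\infty$. Let every positive integer be a look, and let $\Lambda_n=\delta S_n-n\delta^2/2$ be the log-likelihood ratio of $P_\delta$ to $P_0$. The \emph{active-count SPRT} treats each active $H^{(j)}$ at look $n$ as follows.
\begin{enumerate}
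\item Accept it if $\Lambda_n^{(j)}\le-a$.
\item Reject it if $\Lambda_n^{(j)}\ge b_{M_n}$.
\end{enumerate}
By Wald's inequality, a hypothesis with $\theta^{(j)}\ge\delta$ is accepted with probability at most $\beta=e^{-a}$. We also consider an \emph{accelerated} version, in which $b_m$ is lowered at look $n$ to the solution $b_{n,m}\in[a,b_m]$ of
\begin{equation}\label{accel}
b+\frac{b^2-a^2}{n\delta^2}=b_m.
\end{equation}

Throughout this section, $c$ and $C$ are positive constants that depend only on $\delta$ and may change from line to line. We write $\phi_n$ for the $N(0,n)$ density, and put
\[
\gamma=\delta^2/8,\qquad\psi(b)=(2+b)e^{-(a+b)/2}.
\]
The function $\psi$ is decreasing on $[0,\infty)$.

\subsection{Estimates for a single stream}

Let $\pi_n(x,z)$ be the probability that a Brownian bridge from $x$ at time $0$ to $z$ at time $n$ is positive at times $1,\ldots,n-1$. The following ballot estimate is standard. We include a proof because we need it uniformly.

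\begin{lemma}\label{lem:ballot}
For $x,z\ge-1$ and $n\ge1$, the ratio of $\pi_n(x,z)$ to $\min\{1,(2+x)(2+z)/n\}$ lies between two positive absolute constants.
\end{lemma}

\begin{proof}
The cases $n\le2$ are immediate, so let $n\ge3$. The values of the bridge at times $1$ and $n-1$ are positively correlated and have variances at least $1/2$. Their means are at least $(2+x)/2-3/2$ and $(2+z)/2-3/2$. So they exceed $(2+x)/2$ and $(2+z)/2$ with probability bounded away from $0$. Given values $u,u'>0$ at these times, the bridge stays positive between them with probability $1-\exp\{-2uu'/(n-2)\}$. This gives the lower bound.

For the upper bound, let $p_r(x,t)$ be the probability that a walk from $x$ with $N(t,1)$ steps is positive at times $1,\ldots,r$. We claim that, with an absolute constant $C_0$,
\begin{equation}\label{pr}
p_r(x,t)\le C_0(2+x)\max(t,r^{-1/2}).
\end{equation}
By monotonicity it suffices to treat $r^{-1/2}\le t\le1$ and the starting point $y=2+x$. By Harris's inequality for increasing events, with probability at least $p_r(y,t)/2$ the walk is positive through time $r$ and is then at least $tr\ge1/t$. From there it stays positive forever with probability at least $1-e^{-2}$. So $p_r(y,t)\le3p_\infty(y,t)$. Wald's likelihood ratio identity gives $1-p_\infty(y,t)=Ee^{-2t(y+O)}$, where $O$ is the overshoot below $0$ of the walk with drift $-t$. The mean excess of a $N(t,1)$ variable over any nonnegative level is at most $2$, so $EO\le2$. Thus $p_\infty(y,t)\le2t(y+2)$, which proves \eqref{pr}.

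By time reversal assume $z\ge x$, and put $t=(z-x)/n$ and $r=\lfloor n/3\rfloor$. The first $r$ and last $r$ increments of the bridge have joint density at most $\phi_{n-2r}(0)/\phi_n(0)\le\sqrt3$ with respect to i.i.d.\ $N(t,1)$ variables. Hence
\[
\pi_n(x,z)\le\sqrt3\,p_r(x,t)\,p_r(z,-t).
\]
If $t\le n^{-1/2}$, apply \eqref{pr} to both factors. Otherwise apply it to the first factor only, and use $t\le(2+z)/n$.
\end{proof}

The next lemma shows that the log-likelihood ratio of a long-surviving null stream has a tail of roughly $e^{-b/2}$, in place of the unconditional $e^{-b}$. This is the source of the square law.

\begin{lemma}\label{lem:one}
Let $b\ge a$ and $v_n=(2+a/\delta)e^{a/2}n^{-3/2}e^{-\gamma n}$.
\begin{enumerate}[(i)]
\item For $s=0$ and for $s=1$,
\[
P_0(\zeta\ge n,\ \Lambda_n\ge b)\le C\psi(b)\exp\Big(-\frac{b^2-a^2}{2n\delta^2}\Big)P_0(D_n).
\]
\item $P_0(\zeta>n)\le Cv_n$ and $E_0[e^{(\Lambda_n-b)/5};\ \zeta\ge n,\ \Lambda_n\ge b]\le Cv_n\psi(b)$.
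\item $P_0(\zeta\ge n,\ \Lambda_n\ge b)\ge cv_n\psi(b)$ for all $n\ge n_0(a,b,\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $x=a/\delta$, $y=(a+b)/\delta$ and $Z_n=S_n-A_n=(\Lambda_n+a)/\delta$. Note that $b/\delta\le y\le2b/\delta$. Under $P_0$, on $\{\zeta\ge n\}$, the variable $Z_n$ has density
\[
f_n(z)=e^{a/2-\gamma n}e^{-\delta z/2}\phi_n(z-x)\pi_n(x,z).
\]
On $\{\zeta_1\ge n\}$ the same formula holds with $\pi_n(x-1,z-1)$.

Let $\kappa_n=e^{a/2-\gamma n}\min\{1,(2+x)/n\}$ and $I_n=\int_0^1\phi_n(x+t)\,dt$. Integrate over $z\in[-1,0]$ if $s=0$, and over $z\in[0,1]$ if $s=1$. In both cases Lemma~\ref{lem:ballot} gives $P_0(D_n)\ge c\kappa_nI_n$. For $t\ge0$ we have $(y+t-x)^2-(x+t)^2\ge(b^2-a^2)/\delta^2$, and so
\[
f_n(y+t)\le C\kappa_n\,e^{-(a+b)/2-(b^2-a^2)/(2n\delta^2)}\,(2+y+t)e^{-\delta t/2}\phi_n(x+t).
\]
Since $\phi_n(x+t)$ decreases in $t$, the last three factors have integral at most $C(2+b)I_n$ over $t\ge0$. This proves (i).

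Lemma~\ref{lem:ballot} also gives $f_n(z)\le Cv_n(2+z)e^{-\delta z/2}$ for all $z\ge0$, and integration yields (ii). The reverse inequality, with $c$ in place of $C$, holds once $n\ge\max\{(z-x)^2,(2+x)(2+z)\}$. Integrating it over $[y,y+1]$ yields (iii).
\end{proof}

\subsection{Matching bounds on the FWER}

Define
\[
\Psi_1=\sum_{m\ge1}(2+b_m)e^{-(a+b_m)/2},\qquad\Psi_2=\sum_{m\ge1}(2+b_m)^2e^{-(a+b_m)/2}.
\]

\begin{theorem}\label{thm:series}
There are $c,C>0$, depending only on $\delta$, such that the following hold for the active-count SPRT and for its accelerated version.
\begin{enumerate}[(a)]
\item If all $\sigma_{ij}\ge0$, then $\FWER\le C\Psi_1$ for all $k$ and $\theta$.
\item $\FWER\le C\Psi_2$ for all $k$, $\theta$ and $\Sigma$.
\item If $\theta=0$ and $\Sigma=I$, then $\liminf_{k\to\infty}\FWER\ge c\min(1,\Psi_1)$. If moreover $\Psi_1=\infty$, then $\FWER\to1$.
\end{enumerate}
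\end{theorem}

\begin{proof}
For (a) and (b) we may assume that the series in question converges. Both versions are active-count procedures for the boundaries $A_n=n\delta/2-a/\delta$ and $B_n(m)=A_n+(a+b_{n,m})/\delta$. By Lemma~\ref{lem:one}(i) and \eqref{accel}, condition \eqref{odds} holds with $w_m=C\psi(b_m)$, for $s=0$ and for $s=1$. Theorem~\ref{thm:odds}(a) now gives (a).

For (b), first replace $b_m$ by $\min_{l\le m}(b_l+m-l)$. This sequence is nondecreasing, starts at $b_1$ and has increments at most $1$. It lowers the boundaries, so the original procedure is still an active-count procedure for them. It increases $\Psi_2$ by at most a constant factor, since
\[
\sum_{r\ge0}(2+b+r)\psi(b+r)\le C(2+b)\psi(b).
\]
We may also assume $b_1\ge\delta+1$, as otherwise $\Psi_2\ge c$. Then $b_{n,m}\ge\delta$ by \eqref{accel}, so Theorem~\ref{thm:odds}(b) applies with $s=1$ and $h_m=2b_m/\delta$. Let $\chi(b)=\int_b^\infty(2+t)|\psi'(t)|\,dt$, which is at most $C(2+b)\psi(b)$. Using $b_{m+1}\le b_m+1$, we obtain
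\begin{align*}
\FWER&\le C\sum_mm(2+b_m)\{\psi(b_m)-\psi(b_{m+1})\}\\
&\le C\sum_mm\{\chi(b_m)-\chi(b_{m+1})\}=C\sum_m\chi(b_m)\le C\Psi_2.
\end{align*}

For (c), we follow the streams backwards from the time at which the last of them is typically accepted. Fix $\varepsilon>0$ and an integer $\ell$, and let $N$ be the least integer with $kv_N\le\varepsilon$. Below, $k$ is large enough in terms of all the fixed quantities. Then
\[
c\varepsilon\le kv_N\le\varepsilon,\qquad e^{\gamma i}\le v_{N-i}/v_N\le2e^{\gamma i}\quad(0\le i\le\ell+1).
\]
Put
\[
m_i=\lceil e^{\gamma i}\rceil,\qquad\bar b_i=b_{m_i},\qquad u_i=e^{\gamma i}\psi(\bar b_i),\qquad U_\ell=\sum_{i=0}^{\ell}u_i.
\]
Since $m_{i+1}-m_i\le e^{\gamma(i+1)}$ and $\psi$ decreases, $\lim_\ell U_\ell\ge e^{-\gamma}\Psi_1$.

\emph{The number of survivors.} Let $V_n=\#\{j:\zeta^{(j)}\ge n\}$, so that $M_n\le V_n$. By independence, $V_n/P_0(\zeta\ge n)$ is a nonnegative martingale with mean $k$ in the filtration generated by the survival indicators. Lemma~\ref{lem:one}(ii) gives $P_0(\zeta\ge N-i)\le Ce^{\gamma i}v_N$. The maximal inequality therefore gives, for some $C_1=C_1(\delta)$,
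\begin{equation}\label{count}
P(V_{N-i}\ge m_i\text{ for some }0\le i\le\ell)\le C_1\varepsilon.
\end{equation}
The same bound holds when one stream is left out of the count.

\emph{The crossing probability of one stream.} For $0\le i\le\ell$ let $F_i=\{\zeta\ge N-i,\ \Lambda_{N-i}\ge\bar b_i\}$. Let $F$ be their union and $p=P_0(F)$. By Lemma~\ref{lem:one}(iii), $P_0(F_i)\ge cv_Nu_i$. For $i\ge i'$ put $d=i-i'$ and $\Delta=\bar b_i-\bar b_{i'}\ge0$. Since $E_0e^{\Lambda_1/5}=e^{-16\gamma/25}$, Lemma~\ref{lem:one}(ii) gives
\[
P_0(F_i\cap F_{i'})\le E_0\big[e^{(\Lambda_{N-i'}-\bar b_{i'})/5};F_i\big]\le Cv_Nu_i\,e^{\Delta/5-16\gamma d/25}.
\]
Also $u_i/u_{i'}\le(1+\Delta)e^{\gamma d-\Delta/2}$, and $\sqrt{1+\Delta}\,e^{-\Delta/20}$ is bounded. Hence
\[
P_0(F_i\cap F_{i'})\le Cv_N\sqrt{u_iu_{i'}}\,e^{-7\gamma d/50}.
\]
The sum over all pairs is at most $Cv_NU_\ell$. By the Cauchy--Schwarz inequality,
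\begin{equation}\label{kp}
kp\ge k\,\frac{\{\sum_iP_0(F_i)\}^2}{\sum_{i,i'}P_0(F_i\cap F_{i'})}\ge c\varepsilon U_\ell.
\end{equation}
Moreover $p\le Cv_NU_\ell\to0$ as $k\to\infty$.

\emph{Conclusion.} If $F_i$ occurs in stream $j$ and $V_{N-i}\le m_i$, then $H^{(j)}$ is rejected by look $N-i$. So \eqref{count} and \eqref{kp} give
\[
\liminf_{k\to\infty}\FWER\ge1-e^{-c\varepsilon U_\ell}-C_1\varepsilon.
\]
If $\Psi_1=\infty$, letting $\ell\to\infty$ and then $\varepsilon\to0$ shows that $\FWER\to1$.

In general, take $\varepsilon=1/(2C_1)$. Let $G_j$ be the event that, for every $0\le i\le\ell$, fewer than $m_i$ streams other than $j$ have $\zeta\ge N-i$. It is independent of stream $j$ and has probability at least $1/2$. On $F^{(j)}\cap G_j$ the hypothesis $H^{(j)}$ is rejected. Apply the second Bonferroni inequality to the first $k'=\min\{k,\lfloor1/(2p)\rfloor\}$ of these events:
\[
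\FWER\ge\frac{k'p}2-\frac{(k'p)^2}2\ge\frac{k'p}4\ge c\min(1,U_\ell).
\]
Letting $k\to\infty$ and then $\ell\to\infty$ completes the proof.
\end{proof}

In particular, simply inserting the active count into Holm's threshold, $e^{b_m}=m/\alpha$ with $\alpha\le\beta$, gives a FWER that tends to one. The growth that is needed is as follows.

\begin{corollary}[Square law]\label{cor:square}
Let $c$ be the constant in Theorem~\ref{thm:series}, and consider either version of the procedure.
\begin{enumerate}[(i)]
\item If $\alpha<c$ and $\FWER\le\alpha$ for every $k$ when $\theta=0$ and $\Sigma=I$, then $e^{b_m}\ge4c^2\beta(m/\alpha)^2$ for all $m$.
\item Let $e^{b_m}=Km^2\log^q(em)$ with $K\ge1/\beta$ and $q\ge0$. If $q\le4$, then $\FWER\to1$ as $k\to\infty$ when $\theta=0$ and $\Sigma=I$. If $q>4$ and all $\sigma_{ij}\ge0$, or if $q>6$ and $\Sigma$ is arbitrary, then for all $k$ and $\theta$,
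\[
\FWER\le C(q,\delta)\,(2+\log K)^2\sqrt{\beta/K}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), Theorem~\ref{thm:series}(c) gives $\alpha/c\ge\Psi_1\ge2me^{-(a+b_m)/2}$. For (ii), the ratio $(2+b_m)/\log(em)$ lies between $2$ and $(1+q)(2+\log K)$. The series $\sum_mm^{-1}\log^{r-q/2}(em)$ converges if and only if $q>2r+2$. Take $r=1$ for $\Psi_1$ and $r=2$ for $\Psi_2$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Finding one effective treatment among many}

Suppose that one stream $j$ has mean $\delta$ and the other $k-1$ have mean $-\eta$, where $\eta\ge0$. Call a procedure \emph{marginal} if, for each $i$ and $n$, whether $H^{(i)}\in\rho(\varnothing,\varnothing,n)$ is determined by the first $n$ observations of stream $i$. Bartroff and Song's step-down procedure and their procedure for testing in order are marginal, whatever test statistics they use.

We compare such procedures with the accelerated active-count SPRT with $e^{b_m}=Km^2\log^7(em)$. By Corollary~\ref{cor:square}, we can fix $K$ so that its FWER is at most $\alpha$ for all $k$, $\theta$ and $\Sigma$. It does not use $\eta$.

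\begin{proposition}\label{prop:gain}
Fix $\alpha,\beta\in(0,1)$ and $t>0$, and let $k\to\infty$.
\begin{enumerate}[(a)]
\item If $t>2/(\delta^2+\delta\eta+\eta^2)$, then for any $j$ and $\Sigma$ this procedure rejects $H^{(j)}$ by time $t\log k$ with probability at least $1-\beta-o(1)$.
\item Let $t<2/\delta^2$ and $\Sigma=I$. For any marginal procedures satisfying \eqref{mono}--\eqref{single} for all $\theta$, there is $j=j(k)$ for which that probability is at most $\alpha+o(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $n=\lfloor t\log k\rfloor$ and $\lambda=\eta+\delta/2$. By the Chernoff bound, a null stream has $\zeta\ge n$ with probability at most $\exp\{\lambda a/\delta-(n-1)\lambda^2/2\}$. Markov's inequality then gives
\[
b_{M_n}\le\{(2-t\lambda^2)_++o_P(1)\}\log k.
\]
In stream $j$ we have $\Lambda_n=\{t\delta^2/2+o_P(1)\}\log k$. So the left side of \eqref{accel} at $b=\Lambda_n$ equals $\{3t\delta^2/4+o_P(1)\}\log k$. Since $3\delta^2/4+\lambda^2=\delta^2+\delta\eta+\eta^2$, we get $\Lambda_n\ge b_{n,M_n}$ with probability tending to one. As $H^{(j)}$ is accepted with probability at most $\beta$, this proves (a).

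For (b), let $\tau_i$ be the first look $l$ with $H^{(i)}\in\rho(\varnothing,\varnothing,l)$, and let $p_i=P_0(\tau_i<\infty)$. Condition \eqref{single} at $\theta=0$ gives $\prod_i(1-p_i)\ge1-\alpha$. So $p_j\le|\log(1-\alpha)|/k$ for some $j$. Give this stream mean $\delta$. If $H^{(j)}$ is rejected by time $n$ and no true hypothesis is rejected, then $\tau_j\le n$ by \eqref{mono}. By the Neyman--Pearson lemma,
\[
P_\delta(\tau_j\le n)\le\Phi\big(\delta\sqrt n-\{1-o(1)\}\sqrt{2\log k}\big)\to0.
\]
A true hypothesis is rejected with probability at most $\alpha$, which proves (b).
\end{proof}

The ratio of the two times is $1+\eta/\delta+(\eta/\delta)^2$. In this example, crediting acceptances therefore loses nothing to first order when $\eta=0$, gains a factor $3$ when $\eta=\delta$, and gains without bound as $\eta$ grows.

\subsection{Streams that are not jointly normal}\label{sec:nonnormal}

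Bartroff and Song allow any dependence between streams. At that level of generality, the active-count SPRT can take essentially no credit for acceptances. In the next result each stream is an i.i.d.\ $N(0,1)$ sequence, and only their joint law varies.

\begin{proposition}\label{prop:dep}
\begin{enumerate}[(a)]
\item Suppose that, for a given $k$, the active-count SPRT has $\FWER\le\alpha\le1/2$ under every joint law. Then $b_1\ge\log(k/\alpha)-C(a,\delta)$.
\item There are joint laws, with observation vectors i.i.d.\ over time, under which $\FWER\to1$ as $k\to\infty$ for every fixed sequence $(b_m)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), choose $L=L(a,\delta)$ so that $D=\{\zeta\le L\}$ has $P_0(D)>1/2$. Let $\tau=\inf\{n>L:\Lambda_n\ge b_1\}$ and $F=\{\tau<\infty,\ \zeta\ge\tau\}$, which is disjoint from $D$. Put $p=\min\{kP_0(F),P_0(D)\}$. With probability $p$, draw one uniformly chosen stream from $P_0(\cdot\mid F)$ and all the others from $P_0(\cdot\mid D)$. Otherwise draw every stream from the probability measure
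\[
\frac{P_0-(p/k)P_0(\cdot\mid F)-p(1-1/k)P_0(\cdot\mid D)}{1-p}.
\]
Each stream then has law $P_0$. In the first case no other stream is active after look $L$, so the chosen hypothesis is rejected by time $\tau$. Hence $p\le\alpha$, and so $kP_0(F)\le\alpha$.

On the other hand, for any $u>0$,
\[
P_0(F)=E_\delta[e^{-\Lambda_\tau};F]\ge e^{-b_1-u}\{1-\beta-P_\delta(\Lambda_\tau-b_1>u)\}.
\]
The mean of $\Lambda_\tau-b_1$ is at most $E_\delta|\Lambda_{L+1}|$ plus the largest mean excess of one increment over a nonnegative level. This bound is finite and free of $b_1$. By Markov's inequality, some $u=u(a,\delta)$ makes the braces at least $(1-\beta)/2$. This proves (a).

For (b), let $z_k=\Phi^{-1}(1-1/k)$. Independently at each time $n$, give one uniformly chosen stream a standard normal value conditioned to exceed $z_k$. Give all the others a common standard normal value $Q_n$ conditioned to be at most $z_k$. Each stream is then i.i.d.\ $N(0,1)$.

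Fix $\varepsilon>0$. As $k\to\infty$, the law of $Q_n$ tends to $N(0,1)$ in total variation. So there is an $L$ such that, for all large $k$, with probability at least $1-\varepsilon$ the sequence $(Q_n)$ reaches the acceptance boundary by time $L$ and $Q_1,\ldots,Q_{L+1}\ge-L$. On this event $M_{L+1}\le L$. The stream chosen at time $1$ has
\[
\Lambda_n\ge\delta(z_k-L^2)-(L+1)\delta^2/2\quad\text{for }1\le n\le L+1.
\]
For large $k$ this exceeds $b_L$, so its hypothesis is rejected.
\end{proof}

\section{Discussion}\label{sec:disc}

For the likelihood ratio procedures studied here, whether the empty set in \eqref{mono} can be removed depends on the model. Under unrestricted dependence, even the last active hypothesis must face essentially the full Bonferroni threshold. Under joint normality, the initial number of streams can be ignored altogether, at the price of squaring the threshold up to logarithmic factors. Independent streams already force this price, and among nonnegative correlations they are least favorable up to a constant.

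When negative correlations are allowed, our upper and lower bounds differ by the factor $2+b_m$ in each term. In particular, we have not decided the range $4<q\le6$ of Corollary~\ref{cor:square} in that case. The constants in Theorem~\ref{thm:series} are not optimized. For a particular design it is better to check \eqref{odds} directly, which is a group sequential calculation for one stream.

Finally, our acceptance boundary is binding and fixed in advance, and the variances are known. It would be useful to extend Theorem~\ref{thm:odds} to estimated variances, and to acceptance boundaries that move as hypotheses are accepted, as in the procedure of Bartroff and Song (2014).

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43, 2055--2085.

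Bartroff, J. and Lai, T. L. (2010). Multistage tests of multiple hypotheses. \emph{Comm. Statist. Theory Methods} 39, 1597--1607.

Bartroff, J. and Song, J. (2014). Sequential tests of multiple hypotheses controlling type I and II familywise error rates. \emph{J. Statist. Plann. Inference} 153, 100--114.

Bartroff, J. and Song, J. (2016). A rejection principle for sequential tests of multiple hypotheses controlling familywise error rates. \emph{Scand. J. Stat.} 43, 3--19.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.

Ellis, J. L., Pecanka, J. and Goeman, J. J. (2020). Gaining power in multiple testing of interval hypotheses via conditionalization. \emph{Biostatistics} 21, e65--e79.

Goeman, J. J. and Solari, A. (2010). The sequential rejection principle of familywise error control. \emph{Ann. Statist.} 38, 3782--3810.

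Holm, S. (1979). A simple sequentially rejective multiple test procedure. \emph{Scand. J. Stat.} 6, 65--70.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities I. \emph{J. Multivariate Anal.} 10, 467--498.

Koenig, F., Brannath, W., Bretz, F. and Posch, M. (2008). Adaptive Dunnett tests for treatment selection. \emph{Stat. Med.} 27, 1612--1625.

Liu, J. and Song, Y. (2026). Sequential multiple testing: a second-order asymptotic analysis. arXiv:2603.04685.

Proschan, M. A. and Dodd, L. E. (2014). A modest proposal for dropping poor arms in clinical trials. \emph{Stat. Med.} 33, 3241--3252.

Song, Y. and Fellouris, G. (2017). Asymptotically optimal, sequential, multiple testing procedures with prior information on the number of signals. \emph{Electron. J. Stat.} 11, 338--363.

Zhao, Q., Small, D. S. and Su, W. (2019). Multiple testing when many $p$-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. \emph{J. Amer. Statist. Assoc.} 114, 1291--1304.

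\endgroup
\end{document}
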